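# Error Bounds for Convex Combinations of Densities: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on a compact subset of $\mathbb R^d$ is estimated from $N$ independent observations by maximum likelihood over mixtures of $n$ basis densities. Zeevi and Meir bounded the expected squared Hellinger error, for large $N$, by $\varepsilon+O(C/n)+O(m^*/N)$, where $m^*$ is an effective number of parameters. We give a short proof, whose only probabilistic tool is the variance of a sample mean. The main observation is that a single histogram of the data nearly determines the log-likelihood of every mixture, however many components it has. An eigenvalue count shows that $m^*$ grows at least linearly in $n$, and this extends the bound to every sample size. The result holds for the Kullback–Leibler divergence as well.

## 1 Introduction

The error of a finite mixture estimator has two sources: the model has only $n$ components, and the sample has only $N$ points. Zeevi and Meir [12, Theorem 4.1] accounted for both in the bound

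$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le\varepsilon+O(C/n)+O(m^*/N)\qquad(N\text{ sufficiently large}).\tag{1}$$

They approximate in $L_2$ by Maurey's lemma and transfer the result to the Hellinger distance. They then expand that distance in the parameters and apply White's theorem [11] on asymptotic normality under misspecification. The last step also needs a uniform integrability argument, which is not given there.

Later work, reviewed in [8], uses the Kullback–Leibler divergence and does not involve $m^*$. Li and Barron [6] obtain an excess risk of order $1/n+(n\log N)/N$ by greedy approximation and a covering of the parameter space. The work closest to ours is that of Rakhlin, Panchenko and Mukherjee [9], extended in [4]. They obtain $1/n+1/\sqrt N$ from a bound on the empirical log-likelihood that is uniform over all mixtures. Its proof uses symmetrization, the contraction inequality and Dudley's entropy integral.

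We keep the plan of [9], but get the uniform bound by partitioning the *sample space*. An inequality $g(x)\le c\,g(y)$ is preserved by convex combinations, so one partition serves all mixtures. For fixed $n$ and large $N$ the resulting error is below $1/n$, which already proves (1). One further lemma gives (1) for all $n$ and $N$ at once. No limit distribution, Taylor expansion or empirical process inequality is needed.

The individual devices are classical. Partitioning is the standard route to uniform convergence over equicontinuous classes (see Ranga Rao [10]). Random selection of components is Maurey's idea (see [2]). Smoothing by convolution appears in [12], and adding a small fixed component to control a logarithm is common (see, for example, [7]). The cancellation behind Lemma 4.2 is familiar from the information matrix test for normal mixtures [1, 3], although we have not seen it used to bound $m^*$.

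Section 2 fixes the notation and Section 3 proves three lemmas. Section 4 gives the main results, and Sections 5 and 6 comment on them. The proofs are completed in Appendix A, and the assumptions are listed in Appendix B. Appendix C is a supplement on which nothing else depends.

## 2 Definitions, Notation and Statement of the Problem

Let $X\subset\mathbb R^d$ be compact. The target density $f$ is continuous and positive on $X$ and vanishes elsewhere. The observations $x_1,\dots,x_N$ are independent with density $f$. Write

$$Ph=\int_X hf,\qquad P_Nh=\frac1N\sum_{k=1}^Nh(x_k),$$

$$D(f\|g)=P\log\frac fg,\qquad d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

Applying $\log y\le2(\sqrt y-1)$ to $y=g/f$ gives

$$d_H^2(f,g)=2-2\int\sqrt{fg}\le D(f\|g).\tag{2}$$

Fix a continuous positive density $\phi$ on $\mathbb R^d$. For $t=(\mu,\sigma)$ put $\phi_t(x)=\sigma^{-d}\phi((x-\mu)/\sigma)$. Given $\eta,\tau>0$, the basis class is

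$$\Phi_{\eta,\tau}=\{\phi_t:t\in T\},\qquad T=\{(\mu,\sigma):\sigma\ge\tau,\ \phi_{\mu,\sigma}\ge\eta\text{ on }X\}\ne\emptyset .$$

The set $T$ is compact. Indeed it is closed, and for $t\in T$ the set $(X-\mu)/\sigma$ has $\phi$-mass at least $\eta|X|>0$. Since $\phi$ is integrable, such sets can neither have arbitrarily small volume nor escape to infinity. This bounds first $\sigma$ and then $\mu$. We may therefore define

$$b=\max_{t\in T,\ x\in X}\phi_t(x),\qquad R=b/\eta .$$

A *mixture* is a density $\bar f=\int\phi_t\,\pi(dt)$, where $\pi$ is a probability measure on $T$. On $X$, every mixture takes values in $[\eta,b]$. Let $\mathcal G_n$ consist of the mixtures $f_n^\theta=\sum_{i=1}^n\alpha_i\phi_{t_i}$, and let

$$\Delta=\inf\{D(f\|\bar f):\bar f\text{ a mixture}\}.$$

As in [12], a prescribed accuracy $\varepsilon$ is reached by taking $\tau$ small and admitting the kernels of scale $\tau$. We call the basis class *full* if

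$$(0,1)\in T\quad\text{and}\quad X\times\{\tau\}\subset T.\tag{3}$$

For each $\tau\le1$ this holds for all sufficiently small $\eta$.

Let $f_n^*=f_n^{\theta^*}$ minimize $D(f\|\cdot)$ over $\mathcal G_n$, and let $\hat f_{n,N}\in\mathcal G_n$ be the maximum likelihood estimator. In particular,

$$P_N\log\hat f_{n,N}\ge P_N\log f_n^*.\tag{4}$$

Gradients are taken in the free coordinates $\theta=(\alpha_1,\dots,\alpha_{n-1},t_1,\dots,t_n)$. With $s=\nabla\log f_n^\theta$ and all derivatives evaluated at $\theta^*$, put

$$A=P\,\nabla\nabla^T\log f_n^\theta,\qquad B=P\,ss^T,\qquad I^*=\int_X ss^Tf_n^*,$$

$$C^*=A^{-1}BA^{-1},\qquad m^*=\mathrm{Tr}(C^*I^*).$$

Both $C^*$ and $I^*$ are positive semidefinite, so $m^*\ge0$. Integrating over $\mathbb R^d$ in $I^*$ could only increase $m^*$.

## 3 Preliminaries

The first lemma accounts for the term $\varepsilon$.

**Lemma 3.1 (Smoothing)** *For every $\varepsilon>0$ there is $\tau_0>0$ such that $\Delta\le\varepsilon$ for every full basis class with $\tau\le\tau_0$.*

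**Proof:** Let $f_\tau=f*\phi_{0,\tau}$. Continuity of translation in $L_1$ and dominated convergence give

$$\|f-f_\tau\|_1\le\int\phi(z)\,\|f-f(\cdot-\tau z)\|_1\,dz\to0\qquad(\tau\to0).$$

For $0<\lambda<1$, the density $\bar f=(1-\lambda)f_\tau+\lambda\phi$ is a mixture by (3). On $X$, both $\bar f$ and $h=(1-\lambda)f+\lambda\phi$ are at least $\lambda\min_X\phi$. Hence

$$D(f\|\bar f)=P\log\frac fh+P\log\frac h{\bar f}\le\log\frac1{1-\lambda}+\frac{\|f\|_\infty\|f-f_\tau\|_1}{\lambda\min_X\phi}.$$

Choose $\lambda$ small, and then $\tau_0$. □

The second lemma accounts for the term $C/n$.

**Lemma 3.2 (Sampling the components)** *For every $n$, $\ D(f\|f_n^*)\le\Delta+(R-1)/n$.*

**Proof:** Given a mixture $\bar f$, draw $t_1,\dots,t_n$ independently from its mixing measure and let $g=\frac1n\sum_i\phi_{t_i}$. At each point of $X$ we have $\mathrm Eg=\bar f$ and $\mathrm{Var}\,g\le(b\bar f-\bar f^2)/n\le(b-\eta)\bar f/n$. Also,

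$$\log\frac{\bar f}g\le\frac{\bar f-g}g=\frac{\bar f-g}{\bar f}+\frac{(\bar f-g)^2}{\bar fg}.$$

The first term on the right has mean zero. Since $g\ge\eta$, the second has mean at most $(R-1)/n$. Integrating against $f$ gives

$$D(f\|f_n^*)\le\mathrm E\,D(f\|g)\le D(f\|\bar f)+(R-1)/n .$$

Take the infimum over $\bar f$. □

The third lemma replaces the asymptotic theory of the estimator.

**Lemma 3.3 (One histogram for all mixtures)** *For every $\gamma>0$ there is a partition of $X$ into $M=M_\gamma$ cells $Q_j$, depending only on $X$, $\gamma$ and $\Phi_{\eta,\tau}$, with the following property. For every sample and all mixtures $g,g'$,*

$$(P_N-P)\log\frac g{g'}\le\gamma+Z\log R,\qquad\text{where }Z=\sum_{j=1}^M|P_N(Q_j)-P(Q_j)|.$$

*Moreover, $\mathrm EZ\le\sqrt{M/N}$.*

**Proof:** The function $\log\phi_t(x)$ is uniformly continuous on $T\times X$. Split $X$ into finitely many nonempty Borel cells, so small that

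$$\phi_t(x)\le e^{\gamma/4}\phi_t(y)\qquad\text{for all }t\in T\text{ and all }x,y\text{ in the same cell}.$$

Integrating over $t$ shows that every mixture satisfies the same inequality. So $h=\log(g/g')$ varies by at most $\gamma/2$ on each cell, and $|h|\le\log R$.

Pick $y_j\in Q_j$ and replace $h$ by the constant $h(y_j)$ on $Q_j$. This changes each of $P_Nh$ and $Ph$ by at most $\gamma/2$. Therefore

$$(P_N-P)h\le\gamma+\sum_jh(y_j)\,[P_N(Q_j)-P(Q_j)]\le\gamma+Z\log R .$$

Finally, $P_N(Q_j)$ has mean $P(Q_j)$ and variance at most $P(Q_j)/N$. By the Cauchy–Schwarz inequality, $\mathrm EZ\le\sum_j\sqrt{P(Q_j)/N}\le\sqrt{M/N}$. □

## 4 Main Results

The last two lemmas combine into an inequality valid for every sample.

**Lemma 4.1 (Total error)** *For all $n$, $N$ and $\gamma>0$,*

$$D(f\|\hat f_{n,N})\le\Delta+\frac{R-1}n+\gamma+Z\log R.\tag{5}$$

**Proof:** By (4) and Lemma 3.3,

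$$D(f\|\hat f_{n,N})-D(f\|f_n^*)=-P\log\frac{\hat f_{n,N}}{f_n^*}\le(P_N-P)\log\frac{\hat f_{n,N}}{f_n^*}\le\gamma+Z\log R.\tag{6}$$

Now apply Lemma 3.2. □

This suffices for (1). The next lemma is needed only to remove the restriction to large $N$.

**Lemma 4.2 (Effective number of parameters)** *Under Assumptions B.1–B.7, if $f\le b$ then $m^*\ge(n-1)/R$.*

**Proof:** Since $\theta^*$ is an interior minimizer, $Ps=0$. Differentiating the logarithm twice gives

$$A+B=P\big[\nabla\nabla^Tf_n^\theta/f_n^\theta\big]_{\theta=\theta^*}.$$

For $i<n$, the $i$th column of $\nabla\nabla^Tf_n^\theta$ is $\nabla(\phi_{t_i}-\phi_{t_n})$. Because $\nabla_{t_j}\phi_{t_j}=\alpha_j^{-1}\nabla_{t_j}f_n^\theta$, each entry of this column is a constant multiple of an entry of $\nabla f_n^\theta$. Thus $Ps=0$ implies $(A+B)e_i=0$, where $e_i$ is the $i$th coordinate vector.

It follows that $A^{-1}B$ has the eigenvalue $-1$ with multiplicity at least $n-1$. All its eigenvalues are real, since it is similar to the symmetric matrix $B^{1/2}A^{-1}B^{1/2}$. Finally, $f_n^*\ge\eta\ge f/R$ on $X$, so $I^*-B/R$ is positive semidefinite. Hence

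$$m^*\ge\frac{\mathrm{Tr}(C^*B)}R=\frac{\mathrm{Tr}\big((A^{-1}B)^2\big)}R\ge\frac{n-1}R.\qquad\square$$

**Theorem 4.1 (Expected error bound)** *Given $f$ and $\varepsilon>0$, there is $\tau_0>0$ with the following property. For every full basis class with $\tau\le\tau_0$, and every $n$ for which Assumptions B.1–B.7 hold,*

$$\mathrm E\,d_H^2(f,\hat f_{n,N})\le\mathrm E\,D(f\|\hat f_{n,N})\le\varepsilon+\frac{C_\Phi}n+\frac{m^*}N\tag{7}$$

*in each of two cases:*

*(a) $C_\Phi=R$ and $N\ge N_0:=4n^2M_{1/(2n)}\log^2R$;*

*(b) $C_\Phi=R\,(1+\frac12M_\tau\log^2R)$ and $N\ge1$ is arbitrary.*

*In case (a), the bound holds for every basis class, full or not, with $\Delta$ in place of $\varepsilon$.*

**Proof:** See Appendix A.

**Remark 4.1** Part (a) is Theorem 4.1 of [12]. For bounded $\phi$ we have $R\le\tau^{-d}\|\phi\|_\infty/\eta$. This has the same order in $\tau$ and $\eta$ as the constant $\tau^{-d}\|\phi\|_2^2/\eta$ that Maurey's lemma supplies there. In both parts, $C_\Phi$ depends only on $X$ and the basis class.

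**Remark 4.2** If $f$ lies in the information closure of $\bigcup_n\mathcal G_n$, meaning that $\inf_nD(f\|f_n^*)=0$, then $\Delta=0$. Part (a) then holds with $\varepsilon=0$, which is eq. (38) of [12].

**Remark 4.3** In part (a), as in (1), the sample size may be large in terms of $n$, and the term $m^*/N$ is then redundant. Part (b) imposes no relation between $n$ and $N$. It therefore also applies when $n$ grows with $N$, as it must if the two terms are to be balanced.

There is a corresponding bound in probability. It implies Theorem 4.2 of [12], whose additional trace terms are nonnegative.

**Theorem 4.2** *For $0<\delta<1$ and $N\ge N_0/\delta^2$, with probability at least $1-\delta$,*

$$d_H^2(f,\hat f_{n,N})\le\Delta+R/n .$$

**Proof:** See Appendix A.

## 5 Learning Algorithm

The estimator enters the proof only through (4). Suppose an algorithm returns a mixture whose average log-likelihood is at least $P_N\log f_n^*-\rho$. Then (6), and hence both theorems, hold with $\rho$ added to the right-hand side. The output need not be a stationary point, and its parameters need not converge. This covers the EM algorithm whenever it reaches that likelihood level, though we make no claim that it always does.

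## 6 Discussion

The bound (1) rests on a smoothing step and two variance computations, one for the components and one for the cell frequencies. The matrices defining $m^*$ enter only when the bound is extended to all $N$. Since (5) holds for every sample, taking expectations raises no question of uniform integrability. Also, the choice of $\tau_0$ in Lemma 3.1 does not involve $\eta$. This matters because (3) forces $\eta$ to decrease with $\tau$.

The partition has a cost. The number $M_\gamma$ is typically exponential in $d$, which affects $N_0$ and the constant in part (b). Part (b) also requires $\varepsilon>0$. For Lipschitz kernels, the heavier methods of [9] bound the risk in excess of $\Delta$ by $O(1/n+1/\sqrt N)$ with no term $\gamma$, and we do not recover that result.

The proof in [12] passes through the asymptotic value $m^*/(4N)$ for $\mathrm E\,d_H^2(f_n^*,\hat f_{n,N})$. That formula is not part of (1), and our proof does not need it. As it has independent interest, we justify it in Appendix C.

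## A Proof of Main Theorems

**Proof of Theorem 4.1:** The first inequality in (7) is (2). Taking expectations in (5) gives

$$\mathrm E\,D(f\|\hat f_{n,N})\le\Delta+\frac{R-1}n+\gamma+\sqrt{\frac{M_\gamma}N}\,\log R.\tag{8}$$

By Lemma 3.1, choose $\tau_0$ so that $\Delta\le\varepsilon/2$.

(a) Take $\gamma=1/(2n)$. For $N\ge N_0$ the last term of (8) is at most $1/(2n)$. The right-hand side is then at most $\Delta+R/n$, whatever the basis class. Since $m^*\ge0$, the claim follows.

(b) Decrease $\tau_0$ so that $\tau_0\le\varepsilon/2$ and $\tau_0^{-d}\phi(0)\ge\|f\|_\infty$. By (3), $b\ge\tau^{-d}\phi(0)\ge f$. In particular $D(f\|\hat f_{n,N})\le\log R\le C_\Phi$, which settles the case $n=1$. For $n\ge2$, take $\gamma=\tau$ in (8). The arithmetic–geometric mean inequality and Lemma 4.2 give

$$\sqrt{\frac{M_\tau}N}\,\log R\le\frac{RM_\tau\log^2R}{2n}+\frac n{2RN}\le\frac{RM_\tau\log^2R}{2n}+\frac{m^*}N,$$

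and (7) follows. □

**Proof of Theorem 4.2:** Take $\gamma=1/(2n)$. For $N\ge N_0/\delta^2$ we have $\mathrm E[Z\log R]\le\delta/(2n)$. By Markov's inequality, $Z\log R\le1/(2n)$ with probability at least $1-\delta$. Apply (5) and (2). □

## B Technical Assumptions

The following are the assumptions of [12], in our notation.

**B.1** The observations are independent with common density $f$ on $X$.

**B.2** The likelihood is maximized over a compact parameter set $\Theta$, and each $f_n^\theta$ is piecewise continuous.

**B.3** $P\log f$ exists, the functions $\log f_n^\theta$ have a $P$-integrable envelope, and $\theta^*$ is the only minimizer of $D(f\|f_n^\theta)$ in $\Theta$.

**B.4** $\nabla\log f_n^\theta(x)$ is integrable in $x$ and continuously differentiable in $\theta$.

**B.5** The entries of $\nabla\nabla^T\log f_n^\theta$ and of $\nabla f_n^\theta(\nabla f_n^\theta)^T$ have $P$-integrable envelopes.

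**B.6** $\theta^*$ is interior to $\Theta$, $B$ is nonsingular, and $P\,\nabla\nabla^T\log f_n^\theta$ has constant rank near $\theta^*$. (The definition of $C^*$ presupposes that $A$ is invertible.)

**B.7** $f_n^\theta\ge\eta$ on $X$ for all large $n$. (By the definition of $\Phi_{\eta,\tau}$, this holds for every $n$.)

Assumptions B.3–B.6 are used only to define $m^*$, in Lemma 4.2 and in Appendix C. The identity $Ps=0$ follows by differentiating under the integral, which B.5 and $f_n^\theta\ge\eta$ permit.

Condition (3) is implicit in [12], where Corollary 3.1 treats the convolution of $f$ with a narrow kernel as a mixture of basis densities. Its first half follows from its second when $\tau$ is small. To see this, fix $\mu\in X$ and $r>0$ such that $X_r=\{x\in X:|x-\mu|\ge r\}$ has positive volume. Then $\eta|X_r|\le\int_{|z|\ge r/\tau}\phi\to0$, so eventually $\eta\le\min_X\phi$.

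## C The Asymptotic Estimation Error

The argument below is the classical linearization of the likelihood equation [5, 11]. The histogram supplies the control needed to take expectations.

**Proposition C.1** *Fix $n$, assume B.1–B.7, and take the integral defining $d_H$ over $X$. Then $N\,\mathrm E\,d_H^2(f_n^*,\hat f_{n,N})\to m^*/4$.*

**Proof:** Let $l(\theta)=P_N\log f_n^\theta$, with maximizer $\hat\theta$, and let $S=\nabla l(\theta^*)$. Then $\mathrm E\,SS^T=B/N$.

Applying B.4 to the coordinates $\mu_i$ shows that $\phi$ is $C^2$ near each point $(x-\mu_i)/\sigma_i$ with $x\in X$ and $\theta$ interior to $\Theta$. So the first two $\theta$-derivatives of $f_n^\theta(x)$ are continuous on $X\times U$, where $U$ is a closed ball about $\theta^*$ in the interior of $\Theta$. Given a small $\kappa>0$, shrink $U$ so that, for $\theta=\theta^*+u\in U$,

$$\|P\,\nabla\nabla^T\log f_n^\theta-A\|\le\kappa,\qquad\big|d_H^2(f_n^*,f_n^\theta)-\tfrac14u^TI^*u\big|\le\kappa|u|^2 .$$

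The second bound comes from expanding $\sqrt{f_n^\theta}$ to first order, uniformly on $X$.

By compactness and B.3, there is $c>0$ with $D(f\|f_n^\theta)\ge D(f\|f_n^*)+c$ on $\Theta\setminus U$. In Lemma 3.3 take $\gamma=c/2$, with cells so small that $\nabla\nabla^T\log f_n^\theta$ varies by at most $\kappa$ on each cell, for all $\theta\in U$. For a sufficiently small $z>0$, the event $\{Z\le z\}$ has two consequences. First, $\hat\theta\in U$, by (6). Second, $\|\nabla\nabla^Tl-A\|\le4\kappa$ on $U$, by the step function comparison used in Lemma 3.3.

On this event, $0=\nabla l(\hat\theta)=S+\tilde A(\hat\theta-\theta^*)$, where $\tilde A$ is the average Hessian along the segment and $\|\tilde A-A\|\le4\kappa$. Hence $\hat\theta-\theta^*=-A^{-1}S+O(\kappa|S|)$ and

$$d_H^2(f_n^*,\hat f_{n,N})=\tfrac14S^TA^{-1}I^*A^{-1}S+O(\kappa|S|^2),$$

with implied constants independent of $\kappa$ and $N$.

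The complementary event has probability $O(N^{-2})$, because each cell frequency has fourth central moment $O(N^{-2})$. Both $d_H^2$ and $S$ are bounded, so

$$N\,\mathrm E\,d_H^2(f_n^*,\hat f_{n,N})=m^*/4+O(\kappa)+o(1).$$

Let $N\to\infty$ and then $\kappa\to0$. □

## References

[1] Amengual, D., Fiorentini, G. and Sentana, E. "The Information Matrix Test for Gaussian Mixtures", CEMFI Working Paper 2401, 2024.

[2] Barron, A.R. "Universal Approximation Bounds for Superpositions of a Sigmoidal Function", *IEEE Trans. Inf. Theory*, vol. 39, 930–945, 1993.

[3] Boldea, O. and Magnus, J.R. "Maximum Likelihood Estimation of the Multivariate Normal Mixture Model", *J. Amer. Statist. Assoc.*, vol. 104, 1539–1549, 2009.

[4] Chong, M.C., Nguyen, H.D. and Nguyen, T. "Risk Bounds for Mixture Density Estimation on Compact Domains via the $h$-Lifted Kullback–Leibler Divergence", *Trans. Mach. Learn. Res.*, 2024. arXiv:2404.12586.

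[5] Cramér, H. *Mathematical Methods of Statistics*, Princeton University Press, 1946.

[6] Li, J.Q. and Barron, A.R. "Mixture Density Estimation", *Advances in Neural Information Processing Systems*, vol. 12, 279–285, 1999.

[7] Nguyen, H.D. "Characterisations of Kullback–Leibler Approximation by Finite Gaussian Mixtures", arXiv:2604.10899, 2026.

[8] Nguyen, H.D. and McLachlan, G.J. "On Approximations via Convolution-Defined Mixture Models", arXiv:1611.03974, 2016.

[9] Rakhlin, A., Panchenko, D. and Mukherjee, S. "Risk Bounds for Mixture Density Estimation", *ESAIM: Probab. Statist.*, vol. 9, 220–229, 2005.

[10] Ranga Rao, R. "Relations between Weak and Uniform Convergence of Measures with Applications", *Ann. Math. Statist.*, vol. 33, 659–680, 1962.

[11] White, H. "Maximum Likelihood Estimation of Misspecified Models", *Econometrica*, vol. 50, 1–25, 1982.

[12] Zeevi, A.J. and Meir, R. "Density Estimation Through Convex Combinations of Densities: Approximation and Estimation Bounds", *Neural Networks*, vol. 10, 99–109, 1997.
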